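\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Standing Assumption}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\D{\mathbb{D}}
\def\cO{\mathcal{O}}
\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\newcommand{\pf}{\noindent{\sc Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf On Shared Corrections in\\[2mm] Robust Utility Maximization}

\vspace{0.8cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Pirvu and Haussmann showed that adding a suitable cash flow to an investor's wealth makes one portfolio optimal for all stopping time horizons. We ask how many investors one cash flow can serve in this way. The market is Brownian, with a market price of risk that is bounded and bounded away from zero. Cash flows are continuous. Utilities are smooth, satisfy the Inada conditions, and have a risk tolerance with positive bounded derivative.

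For utilities on the half line, with corrected wealth kept positive, a cash flow with a nonzero martingale part orthogonal to the stocks serves at most two investors, whatever their utilities. Any other cash flow serves at most one wealth level of each non-logarithmic utility. Two wealth levels of such a utility can be served together exactly when the market is incomplete, absolute prudence is strictly decreasing, and the Pirvu--Haussmann premium rate is nondecreasing in wealth. For a utility on the real line, a cash flow that serves three wealth levels serves all of them, and we list the utilities for which this happens.

\section{Introduction}

The optimal portfolio of an expected utility maximizer usually depends on her horizon. Logarithmic utility is the classical exception (Mossin \cite{Mos}). One way to remove the dependence for other investors is to let the utility change with time. This leads to the horizon-unbiased utilities of Henderson and Hobson \cite{HH} and the forward performance processes of Musiela and Zariphopoulou \cite{MZ}. Choulli, Stricker and Li \cite{CSL} and Choulli and Ma \cite{CM} carry this out for power utility in semimartingale markets.

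Another way is to keep the utility $U$ and add a cash flow to wealth. Extending an idea of \cite{CSL} to general utilities, Pirvu and Haussmann \cite{PH} showed that the cash flow
\begin{equation}\label{PH}
V_x(t)=\int_0^tF\big(U'(x)\tilde Z(u)\big)|\theta(u)|^2\,du,\qquad F(y)=\tfrac12y^2I''(y)+yI'(y),
\end{equation}
makes a single portfolio optimal at every stopping time. Here $x$ is the initial wealth, $I$ is the inverse of $U'$, $\theta$ is the market price of risk and $\tilde Z$ is the minimal martingale density. They interpret the increasing part of $V_x$ as an insurance premium. They prove that in a complete market $V_x$ is the only such correction up to trading gains, and they ask for all corrections in an incomplete market.

For one investor, the equation that describes these corrections is essentially known. It is the forward-backward system of Horst et al.\ \cite{HHIRZ} with the terminal condition dropped. Liang, Sun and Zariphopoulou \cite{LSZ} extend that system to forward criteria. Choulli, Ma and Morlais \cite{CMM} study horizon-unbiased hedging for exponential utility, where initial wealth plays no role.

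For other utilities the correction is made to measure, since its designer must know both $U$ and $x$. An insurance or pension contract, however, is normally offered to a group. We therefore ask which groups of investors can \emph{share} a correction, with each member choosing her own portfolio. To our knowledge this has not been considered before.

We work under Standing Assumptions \ref{A1} and \ref{A2}, with continuous cash flows and the admissibility of Section 3. Call a correction \emph{noisy} if it has a nonzero martingale part orthogonal to the stocks. For utilities on $(0,\infty)$ we prove the following.
\begin{itemize}
\item A correction that is not noisy equals \eqref{PH} up to trading gains. We list the investors it serves. They include at most one wealth level of each non-logarithmic utility (Theorem \ref{T1}).
\item A noisy correction serves at most two investors, even if their utilities may differ (Theorem \ref{T2}).
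\item For a non-logarithmic utility, either every pair of wealth levels can share a correction or no pair can. Sharing is possible exactly when the market is incomplete, $-U'''/U''$ is strictly decreasing and $F\circ U'$ is nondecreasing (Theorem \ref{T3}).
\end{itemize}
Thus incompleteness helps, but it makes room for only one more wealth level. The special role of the logarithm is also stronger than was known: even with a free choice of cash flow, robustness at three wealth levels forces $U$ to be logarithmic.

The proofs of the upper bounds study the set of points that the vector of corrected wealths can visit. Traded risk moves this vector along one flow and noise moves it along another. An invariance theorem of Bony \cite{Bony} turns this into a deterministic problem. No Markov structure is assumed for the market or the cash flow.

Sections 2 and 3 give the model and the objective. Section 4 analyses the equation that a shared correction satisfies. Sections 5 and 6 treat complete and incomplete markets. Section 7 expresses the shared correction for power utility through a hyperbolic Bessel process. Section 8 treats utilities on $\R$, where an explicit family admits one correction for all wealth levels. Three lemmas are proved in the Appendix.

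\section{Model Description}

\subsection{Financial Market}

Let $W$ be an $n$-dimensional Brownian motion with completed filtration $\{\mathcal F_t\}_{0\le t\le T}$. There is a bond with constant price, and there are $d\le n$ stocks with prices
$$dS_i=S_i\Big[\alpha_i\,dt+\sum_{j=1}^n\sigma_{ij}\,dW_j\Big],\qquad i=1,\dots,d,$$
where $\alpha$ and $\sigma$ are progressively measurable. The market is incomplete when $d<n$.

\begin{assumption}\label{A1}
The process $\alpha$ is bounded, and $\sigma\sigma^\top$ is bounded and uniformly elliptic. The market price of risk $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\alpha$ satisfies $|\theta|\ge\theta_0$ for a constant $\theta_0>0$.
\end{assumption}

The lower bound is not assumed in \cite{PH}. Some condition of this kind is needed here, because for $\theta=0$ nobody trades and the zero cash flow serves everybody. We write
$$\tilde W=W+\int_0^\cdot\theta\,dt,\qquad \tilde Z=\mathcal E\Big(-\int_0^\cdot\theta^\top dW\Big).$$

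\subsection{Portfolio and wealth processes}

A portfolio is a predictable $S$-integrable process $\pi$, and its wealth is $X^{x,\pi}=x+\int\pi^\top dS$. We call $\int\pi^\top dS$ a \emph{gains process}. The gains processes are the integrals $\int h^\top d\tilde W$ in which $h$ takes values in the range of $\sigma^\top$ and $\int_0^T|h|^2dt<\infty$. Note that $\theta$ lies in this range, so it is orthogonal to $\ker\sigma$.

\subsection{Utility Function}

Utilities are defined on $\D=(0,\infty)$ or on $\D=\R$. Statements in Sections 2--4 cover both domains unless we say otherwise. Sections 5--7 concern $(0,\infty)$, and Section 8 concerns $\R$.

\begin{assumption}\label{A2}
Every utility $U$ is of class $C^5$, $U''<0$, and $U'$ maps $\D$ onto $(0,\infty)$. The risk tolerance $R=-U'/U''$ satisfies $0<R'\le K$ for some constant $K>1$.
\end{assumption}

The condition $R'>0$ is decreasing absolute risk aversion. Let $I=(U')^{-1}$ and let $F$ be as in \eqref{PH}. The absolute prudence (Kimball \cite{Kim}) and the \emph{premium rate} are
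\begin{equation}\label{Pf}
P=-\frac{U'''}{U''}=\frac{1+R'}{R},\qquad f=F\circ U'=\tfrac12PR^2-R=\tfrac12R(R'-1).
\end{equation}
If $\D=(0,\infty)$, then $U'(0+)=\infty$ forces $R(0+)=0$. Hence
\begin{equation}\label{zero}
R(c)\le Kc,\qquad P(0+)=\infty,\qquad f(0+)=0.
\end{equation}

We identify utilities that differ by a positive affine transformation, that is, utilities with the same $R$. Multiplying $U$ by a positive constant rescales the arguments of $I$ and $F$. Two utilities are \emph{related} if they can be normalized in this way so that $F_1=F_2$.

\begin{lemma}\label{L0}
\begin{enumerate}
\item[(i)] If $R_1(c_1)<R_2(c_2)$ and $P_1(c_1)\le P_2(c_2)$, then $f_1(c_1)<f_2(c_2)$.
\item[(ii)] If $F(\lambda y)=F(y)$ for all $y$ and some positive $\lambda\ne1$, then $F$ is constant.
\item[(iii)] Let $\D=(0,\infty)$. Then $F_1=F_2$ if and only if $I_2(y)=I_1(y)+a/y$ for a constant $a$. In that case $R_2(I_2(y))=R_1(I_1(y))+a/y$. Moreover, $F$ is constant if and only if $U$ is logarithmic.
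\end{enumerate}
\end{lemma}
\pf See the Appendix.\eop

\section{Objective}

An \emph{investor} is a pair $(U,x)$ with $x\in\D$. A \emph{cash flow} is a continuous adapted process $V$ with $V(0)=0$. For a stopping time $\tau\le T$, the set $\mathcal A_V(x,\tau)$ of admissible portfolios is defined as follows.
\begin{itemize}
\item If $\D=(0,\infty)$, we require $X^{x,\pi}+V>0$ on $[0,\tau]$ and $\E\,U(X^{x,\pi}(\tau)+V(\tau))^-<\infty$.
\item If $\D=\R$, we require $U(X^{x,\pi}+V)^-$ to be of class (D) on $[0,\tau]$.
\end{itemize}

\begin{definition}\label{def}
The cash flow $V$ \emph{serves} $(U,x)$ if there is one portfolio $\hat\pi$ such that, for every stopping time $\tau\le T$, we have $\hat\pi\in\mathcal A_V(x,\tau)$ and
$$\E\,U\big(X^{x,\hat\pi}(\tau)+V(\tau)\big)=\sup_{\pi\in\mathcal A_V(x,\tau)}\E\,U\big(X^{x,\pi}(\tau)+V(\tau)\big).$$
We then call $V$ a \emph{correction} and $C=X^{x,\hat\pi}+V$ the \emph{corrected wealth}.
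\end{definition}

The objective is to find out how many investors one cash flow can serve.

\begin{remark}\label{class}\rm
On the half line we use the classical admissible set. The set used in \cite{PH} is larger. There $X^{x,\pi}+V$ has to be positive only at $\tau$, and $X^{x,\pi}$ has to be a supermartingale on $[0,\tau]$ under every local martingale measure with square integrable density. It is also required there that $\E\sup_t|V(t)|^2<\infty$.

Our necessary conditions use only bounded perturbations of $\hat\pi$, so they hold under either definition. For general $U$, the existence part of Theorem \ref{T3} is proved under Definition \ref{def} only. For power utility we prove it under both definitions.
\end{remark}

\section{The sharing equation}

We begin with one investor. The dynamics below are those of \cite[system (3.10)]{HHIRZ}. We include a proof because no integrability is assumed in part (i).

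\begin{lemma}\label{L1}
(i) If $V$ serves $(U,x)$, there are a gains process $G$ and processes $b$ and $\eta$, with $\sigma\eta=0$, such that
\begin{align}
dV&=dG+\eta^\top dW+b\,dt,\label{V}\\
dC&=R(C)\,\theta^\top d\tilde W+\eta^\top dW+b\,dt,\qquad C(0)=x,\label{C}\\
b&=f(C)|\theta|^2+\tfrac12P(C)|\eta|^2.\label{b}
\end{align}
The marginal utility $Y=U'(C)$ satisfies
\begin{equation}\label{Y}
dY=-Y\big(\theta+\eta/R(C)\big)^\top dW.
\end{equation}
(ii) Conversely, suppose that \eqref{V}--\eqref{b} hold with $\sigma\eta=0$ and a $\D$-valued $C$. Then \eqref{Y} holds, and $V$ serves $(U,x)$ provided that
\begin{equation}\label{int}
\E\sup_{t\le T}\big(|U(C(t))|+|C(t)|\,U'(C(t))\big)<\infty.
\end{equation}
\end{lemma}
\pf See the Appendix.\eop

The process $\eta$ is the projection of the volatility of $V$ on $\ker\sigma$. So $\eta$, $G$ and $b$ are determined by $V$ and do not depend on the investor. We call $V$ \emph{noisy} unless $\eta=0$ a.e.

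Now let $V$ serve $(U_i,x_i)$ for $i=1,\dots,N$, where $N\ge2$. Write $C=(C_1,\dots,C_N)$ and $Y_i=U_i'(C_i)$. For $c\in\D^N$ put $\Delta f(c)=f_2(c_2)-f_1(c_1)$, and define $\Delta P$ and $\Delta R$ likewise. Subtracting two copies of \eqref{b} gives the \emph{sharing equation}
\begin{equation}\label{share}
\Delta f(C)\,|\theta|^2+\tfrac12\Delta P(C)\,|\eta|^2=0\qquad dt\otimes d\P\mbox{-a.e.}
\end{equation}

Let $\Sigma$ be the smallest closed subset of $\D^N$ that almost surely contains the whole path of $C$. Topological notions are relative to $\D^N$. By continuity of paths, an open set that meets $\Sigma$ contains $C(t,\omega)$ for a set of $(t,\omega)$ of positive measure. We use two flows on $\D^N$. One is translation along $\one=(1,\dots,1)$. The other is
$$\phi_u(c)=\Big(I_i\big(e^{-u}U_i'(c_i)\big)\Big)_{i\le N},\qquad u\in\R,$$
which is the flow of the vector field $A(c)=(R_1(c_1),\dots,R_N(c_N))$.

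\begin{lemma}\label{L2}
\begin{enumerate}
\item[(i)] The set $\Sigma$ is connected, and $\Delta f\,\Delta P\le0$ on $\Sigma$.
\item[(ii)] The coordinate $c_1$ attains neither a maximum nor a minimum on $\Sigma$.
\item[(iii)] An arc of the flow $\phi$ that lies in $\{\Delta P\ne0\}$ and meets $\Sigma$ is contained in $\Sigma$.
\item[(iv)] A segment parallel to $\one$ that lies in $\{\Delta f\ne0\}$ and meets $\Sigma$ is contained in $\Sigma$.
\end{enumerate}
\end{lemma}
\pf See the Appendix.\eop

In the rest of this section $N=2$ and $\cO=\{\Delta R>0\}$. The set $\cO$ is connected, because the homeomorphism $(R_1,R_2)$ maps it onto a convex set. Lemmas \ref{L0}(i) and \ref{L2}(i) give
\begin{equation}\label{signs}
\Delta P\le0\le\Delta f\qquad\mbox{on }\Sigma\cap\cO.
\end{equation}

\begin{lemma}\label{L3}
Let $p\in\partial\Sigma\cap\cO$ and $\lambda=U_2'(p_2)/U_1'(p_1)$. Then $F_2(\lambda y)=F_1(y)$ for all $y>0$.
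\end{lemma}

\pf We first show that every $p\in\Sigma\cap\cO$ with $\Delta f(p)>0$ is interior to $\Sigma$. Let
$$s_0=\inf\{s\ge0:\Delta P(p+s\one)\ne0\}.$$
If $s_0=\infty$, then $U_2''(p_2+s)/U_1''(p_1+s)$ is constant. Integrating up to $\infty$ shows that $U_2'(p_2)/U_1'(p_1)$ is the same constant. This gives $\Delta R(p)=0$, which is false. So $s_0<\infty$.

For $0\le s<s_0$, \eqref{Pf} gives $\frac d{ds}\Delta R=P_1\Delta R$ at $p+s\one$. Hence $\Delta R>0$ for $0\le s\le s_0$. Also $\Delta f>0$ there, by Lemma \ref{L0}(i) if $s_0>0$ and by hypothesis if $s_0=0$. We can therefore choose $q=p+s_1\one$ with $\Delta P(q)\ne0$, such that $\Delta R$ and $\Delta f$ are positive on the segment $[p,q]$.

By Lemma \ref{L2}(iii) and (iv), $q\in\Sigma$ and $\phi_u(q)+s\one\in\Sigma$ for all small $|u|$ and $|s|$. The vectors $A(q)$ and $\one$ are independent, so these points fill a neighbourhood of $q$. Translating a small ball around $q$ back to $p$ shows that $p$ is interior.

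Now let $p\in\partial\Sigma\cap\cO$. By the above and \eqref{signs}, $\Delta f(p)=0$, and then $\Delta P(p)<0$ by Lemma \ref{L0}(i). By Lemma \ref{L2}(iii), near $p$ and for small $|u|$ the map $\phi_u$ preserves both $\Sigma$ and its complement. The same holds at every point of $\partial\Sigma\cap\cO$, so the set
$$J=\{u:\phi_u(p)\in\partial\Sigma\cap\cO\}$$
is open. Along the flow, \eqref{Pf} gives $\frac d{du}\Delta R=\Delta R+2\Delta f$. Thus $\Delta R(\phi_u(p))=e^u\Delta R(p)$ on the component of $J$ that contains $0$. A finite endpoint of this component would belong to $J$, so $J=\R$. Hence $\Delta f(\phi_u(p))=0$ for all $u$, which is the claim.\eop

\begin{lemma}\label{L4}
Let $V$ serve $(U,x_1)$ and $(U,x_2)$, with $x_1<x_2$. Then $C_1<C_2$. If $f$ is constant, $V$ is not noisy. Otherwise $V$ is noisy, $P$ is strictly decreasing and $f$ is nondecreasing.
\end{lemma}

\pf By \eqref{C}, the difference $D=C_2-C_1$ satisfies
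\begin{equation}\label{D}
dD=\delta D\,\theta^\top d\tilde W,\qquad \delta=\int_0^1R'(C_1+uD)\,du\in(0,K].
\end{equation}
So $C$ stays in $\cO=\{c_1<c_2\}$. If $f$ is constant, then $\Delta P<0$ on $\cO$ by Lemma \ref{L0}(i), and \eqref{share} gives $\eta=0$.

Suppose that $f$ is not constant. By Lemmas \ref{L3} and \ref{L0}(ii), $\Sigma$ has no boundary point in $\cO$. Hence $\cO\subset\Sigma$. If $\eta$ vanished, $Y_2/Y_1$ would be constant and $\Sigma$ would lie in a curve. So $V$ is noisy. By \eqref{signs}, $P$ is nonincreasing and $f$ is nondecreasing. If $P$ were constant on an interval, Lemma \ref{L0}(i) would give $\Delta P=0<\Delta f$ on a nonempty open subset of $\cO$. This contradicts \eqref{share}.\eop

\begin{lemma}\label{L5}
Let $\D=(0,\infty)$, and let $V$ serve two investors with different utilities. Then the utilities are related, and neither is logarithmic. Normalize and number them so that $F_1=F_2=F$ and $I_2(y)=I_1(y)+a/y$ with $a>0$. Then $x_1<x_2$ and $Y_2\le Y_1$. If $V$ is not noisy, then $Y_1=Y_2$. If $V$ is noisy, then $F$ is nonincreasing.
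\end{lemma}

\pf The set $\cZ=\{\Delta R=0\}$ is the increasing curve $(R_1^{-1}(\rho),R_2^{-1}(\rho))$, $0<\rho<\min_iR_i(\infty)$. On $\cZ$ we have $\Delta f=\frac12R_1^2\Delta P$. By Lemma \ref{L2}(i), $\Delta P=0$ on $\cZ\cap\Sigma$, and so $R_1'(c_1)=R_2'(c_2)$ there. If $\cZ\subset\Sigma$, the functions $R_i^{-1}$ have equal derivatives and both vanish at $0+$. Then $R_1=R_2$, which is excluded. Therefore $\cZ\not\subset\Sigma$. Also $\Sigma\not\subset\cZ$, because a proper closed subarc of $\cZ$ has an endpoint, contrary to Lemma \ref{L2}(ii).

After exchanging the indices if necessary, $\Sigma$ meets $\cO$. It does not contain $\cO$, whose closure contains $\cZ$. So $\partial\Sigma$ meets $\cO$, and the utilities are related by Lemma \ref{L3}. By Lemma \ref{L0}(iii), if one were logarithmic then both would be.

Normalize and number as in the statement, and let $\cL=\{U_1'(c_1)=U_2'(c_2)\}$. By Lemma \ref{L0}(iii), $\cL\subset\cO$ and $R_2(\infty)=\infty$. Thus $\cL$ and $\cZ$ are graphs over $c_1\in(0,\infty)$, with $\cL$ strictly above $\cZ$. Lemma \ref{L3}, used with both numberings, and Lemma \ref{L0}(ii) give $\partial\Sigma\subset\cL\cup\cZ$. So each of the three open regions cut out by these curves lies in $\Sigma$ or is disjoint from it. The two regions adjacent to $\cZ$ are disjoint from $\Sigma$, because $\cZ\not\subset\Sigma$. Since $\Sigma$ is connected and is not contained in $\cZ$, it lies on or above $\cL$. This means $Y_2\le Y_1$, and it implies $x_1<x_2$.

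If $V$ is not noisy, $Y_2/Y_1$ is constant. Then $\Sigma$ has no interior, so $\Sigma\subset\cL$. On $\cL$ we have $\Delta f=0$ and $\Delta P<0$, so $\eta=0$ a.e.\ on $\{C\in\cL\}$. Hence, if $V$ is noisy, $\Sigma$ meets the region above $\cL$ and therefore contains it. Now \eqref{signs} says that $F$ is nonincreasing.\eop

\section{The complete market solution}

From here until the end of Section 7, $\D=(0,\infty)$. When $d=n$ no correction is noisy, so the next theorem settles the complete market. It also covers the corrections without noise in an incomplete market.

\begin{theorem}\label{T1}
Suppose that $V$ serves $(U,x)$ and is not noisy. Then $V$ differs from the process $V_x$ of \eqref{PH} by a gains process. If $U$ is logarithmic, $V$ serves exactly the logarithmic investors. Otherwise it serves exactly those investors $(U_2,x_2)$ for which, after normalizing $U_2$,
\begin{equation}\label{family}
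I_2(y)=I(y)+\frac ay,\qquad x_2=x+\frac a{U'(x)},\qquad\mbox{for some }a\in\R.
\end{equation}
In this second case it serves at most one wealth level of each utility.
\end{theorem}

\pf By \eqref{Y}, $Y=U'(x)\tilde Z$, and \eqref{b} gives the first claim. Lemmas \ref{L4} and \ref{L5} show that every investor served is on the list. Lemma \ref{L4} also gives the last claim.

Conversely, all listed investors have the same process \eqref{PH}. For such an investor, $C_2=I_2(U_2'(x_2)\tilde Z)$ solves \eqref{C}--\eqref{b} with $\eta=0$. By \eqref{zero}, $I_2(y)\le I_2(1)(1+y^{-K})$. By concavity, $|U_2(c)-U_2(1)|\le U_2'(1)c+U_2'(c)$. Since $\sup\tilde Z$ and $\sup1/\tilde Z$ have all moments, \eqref{int} holds and Lemma \ref{L1}(ii) applies.\eop

For $d=n$ the first claim is the uniqueness theorem of \cite{PH}. The corrected wealths of the investors in \eqref{family} differ only by multiples of the growth optimal wealth $1/\tilde Z$.

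\section{The incomplete market solution}

\begin{theorem}\label{T2}
A noisy correction serves at most two investors with utilities on $(0,\infty)$. Consequently, if any cash flow serves $(U,x)$ for three values of $x$, then $U$ is logarithmic.
\end{theorem}

\pf The second claim follows from the first and Lemma \ref{L4}. Suppose that a noisy $V$ serves three distinct investors. By Lemmas \ref{L4} and \ref{L5}, their initial wealths are distinct, say $x_1<x_2<x_3$. By the same lemmas, their utilities can be normalized to have a common $F$, which is nonincreasing and not constant, and then
$$I_{i+1}(y)=I_i(y)+a_i/y\quad\mbox{with }a_i\ge0,\qquad Y_1\ge Y_2\ge Y_3.$$
At a point $c$ write $y_i=U_i'(c_i)$, $f_i=F(y_i)$, $P_i=P_i(c_i)$ and $R_i=R_i(c_i)$. Let
$$\cO_3=\{y_1>y_2>y_3\},\qquad \Sigma_3=\Sigma\cap\cO_3.$$
On $\cO_3$ we have $c_1<c_2<c_3$ and $R_1<R_2<R_3$, by Lemma \ref{L0}(iii).

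The set $\Sigma_3$ is not empty. Indeed, $Y_i=Y_{i+1}$ can occur only if $a_i>0$, by Lemma \ref{L4}. At such times $f_i=f_{i+1}$ and $P_i>P_{i+1}$, so $\eta=0$ a.e.\ by the sharing equation for this pair. Hence $C\in\cO_3$ a.e.\ on $\{\eta\ne0\}$.

By \eqref{b}, the three points $(P_i,f_i)$ are collinear a.e.\ along the path. By continuity,
\begin{equation}\label{col}
(f_2-f_1)(P_2-P_3)=(f_3-f_2)(P_1-P_2)\qquad\mbox{on }\Sigma.
\end{equation}

\emph{Step 1: $f_1<f_2<f_3$ on $\Sigma_3$.} On $\cO_3$, the equality $f_i=f_{i+1}$ implies $P_i>P_{i+1}$. So by \eqref{col}, on $\Sigma_3$ each of the equalities $f_1=f_2$ and $f_2=f_3$ implies the other. Let $E\subset\Sigma_3$ be the set where they hold, and suppose that $p\in E$. Since $F$ is monotone, it is constant on $[y_3,y_1]$.

For small $|u|$ we have $\phi_u(p)\in\Sigma_3$ by Lemma \ref{L2}(iii). Two consecutive numbers among the $e^{-u}y_i$ still lie in $[y_3,y_1]$, so $\phi_u(p)\in E$. The set $\{u:\phi_u(p)\in E\}$ is therefore open. It is also closed, because $\phi$ preserves $\cO_3$. Thus $F$ is constant near $e^{-u}y_2$ for every $u$, and so $F$ is constant. This contradiction shows that $E$ is empty.

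\emph{Step 2: moving the poorest investor to zero.} Let $p\in\Sigma_3$ and consider $p-s\one$ for $0\le s<p_1$. While this point is in $\cO_3$,
$$\frac d{ds}\log\frac{y_i}{y_{i+1}}=\frac1{R_i}-\frac1{R_{i+1}}>0.$$
So it never leaves $\cO_3$. By Step 1 and Lemma \ref{L2}(iv), it never leaves $\Sigma_3$. Let $s\uparrow p_1$ in \eqref{col}. By \eqref{zero}, $P_1\to\infty$ while all the other terms have finite limits. Hence $f_3-f_2\to0$. It follows that $F$ is constant on
$$J(p)=\big[\,U_3'(p_3-p_1),\ U_2'(p_2-p_1)\,\big].$$
This interval has positive length, because $y_2/y_3$ increases with $s$.

\emph{Step 3.} Replace $p$ by a point of the same segment at which $P_1>P_2$. For small $u>0$, Lemma \ref{L2}(iii) gives $\phi_u(p)\in\Sigma_3$. The flow strictly increases $c_2-c_1$ and $c_3-c_1$. So for small $u>0$ the interval $J(\phi_u(p))$ overlaps $J(p)$ and extends strictly further to the left. By Step 2, $F$ is constant on their union. For $s$ close to $p_1$, this union contains both $U_3'(p_3-s)$ and $U_2'(p_2-s)$. Hence $f_2=f_3$ at $p-s\one\in\Sigma_3$, contrary to Step 1.\eop

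The next theorem says when the bound is attained by two investors with the same utility.

\begin{theorem}\label{T3}
Let $U$ be a non-logarithmic utility on $(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $x_1<x_2$, one cash flow serves both $(U,x_1)$ and $(U,x_2)$.
\item[(ii)] For all $x_1<x_2$, one cash flow serves both $(U,x_1)$ and $(U,x_2)$.
\item[(iii)] We have $d<n$, $P$ is strictly decreasing, and $f$ is nondecreasing.
\end{enumerate}
In this case put
$$k(c_1,c_2)=2\,\frac{f(c_2)-f(c_1)}{P(c_1)-P(c_2)},\qquad c_1<c_2.$$
Up to gains processes, the cash flows that serve both investors are exactly those given by
\begin{equation}\label{sys}
\begin{split}
dV&=\big[f(C_1)+\tfrac12P(C_1)k(C)\big]|\theta|^2\,dt+\sqrt{k(C)}\,|\theta|\,e^\top dW,\\
dC_i&=R(C_i)\,\theta^\top d\tilde W+dV,\qquad C_i(0)=x_i,\quad i=1,2,
\end{split}
\end{equation}
where $e$ is any progressively measurable unit vector in $\ker\sigma$. For each $e$ this system has a unique solution with $0<C_1<C_2$ on $[0,T]$.
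\end{theorem}

\pf Clearly (ii) implies (i). Lemma \ref{L4} shows that (i) implies (iii), and then Lemma \ref{L1} and \eqref{share} give the form \eqref{sys}.

Assume (iii). A process $e$ exists: normalize the first nonzero column of the matrix that projects on $\ker\sigma$. The function $k$ is nonnegative and $C^2$ on $\cO=\{0<c_1<c_2\}$, so $\sqrt k$ is locally Lipschitz (see \cite[Section 5.2]{SV}). Hence \eqref{sys} has a unique solution until $C$ leaves all compact subsets of $\cO$. The estimates below are made up to that time. By the choice of $k$, \eqref{b} holds for both investors, with $\eta=\sqrt{k(C)}\,|\theta|e$.

Since $f$ is nondecreasing and $f(0+)=0$, we have $R'\ge1$. Therefore
\begin{equation}\label{bounds}
c\le R(c)\le Kc,\qquad P(c)\le(1+K)/c.
\end{equation}
By \eqref{Y}, each $Y_i$ is a positive local martingale. So $\P(\sup Y_i>z)\le Y_i(0)/z$, and $C_1$ stays away from $0$. By \eqref{D}, $\sup1/D$ has all moments, where $D=C_2-C_1$.

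It remains to bound $C_2$, and we have no growth bound on $k$. We use a function from whose drift the noise cancels. Define $H$ by $H(0)=0$ and
$$H'(c)=\int_0^c\exp\Big(-\int_z^cP(u)\,du\Big)dz.$$
Then $H''+PH'=1$, and \eqref{bounds} gives $H'(c)\ge c/(2+K)$. By \eqref{C} and \eqref{b}, the drift of $C_i$ under $\P$ is $\frac12P(C_i)\big(R(C_i)^2|\theta|^2+|\eta|^2\big)$. Hence the drift of $H(C_i)$ is $\frac12\big(R(C_i)^2|\theta|^2+|\eta|^2\big)$. So $\Phi=H(C_2)-H(C_1)$ has drift
$$|\theta|^2\int_{C_1}^{C_2}RR'\,dc\ \le\ K^2(2+K)\,|\theta|^2\,\Phi.$$
Thus $e^{-Lt}\Phi(t)$ is a positive local supermartingale for some constant $L$. By the maximal inequality, $\E\sup\Phi^q<\infty$ for $0<q<1$. Also
$$\Phi\ge\frac{C_2^2-C_1^2}{2(2+K)}\ge\frac{D\,C_2}{2(2+K)}.$$
H\"older's inequality now gives $\E\sup C_2^q<\infty$ for $0<q<1$. Hence almost every path stays in a compact subset of $\cO$, and the solution exists on $[0,T]$.

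Finally we check \eqref{int}. Let $q=1-1/K$. By \eqref{bounds}, $U'(c)\le U'(1)c^{-1/K}$ for $c\ge1$, and $U'(1)c^{-1/K}\le U'(c)\le U'(1)/c$ for $c\le1$. Therefore
$$|U(c)|+c\,U'(c)\le L'\big(1+c^q+\log^+U'(c)\big)$$
for a constant $L'$. The bounds on $\sup C_2$ and $\sup Y_i$ give \eqref{int} for both investors, and Lemma \ref{L1}(ii) concludes.\eop

\begin{remark}\rm
Under (iii) the richer investor needs the larger premium rate. Noise calls for the extra drift $\frac12P|\eta|^2$, which is Kimball's precautionary premium, and this is larger for the poorer investor. The function $k$ is the amount of noise that makes the two totals equal. By \eqref{bounds}, sharing requires relative risk aversion at most one. A utility that is not a power and satisfies the conditions on $P$ and $f$ is given by $I(y)=y^{-1}+y^{-2}$.
\end{remark}

\section{The CRRA solution}

Let $U(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>0$ and $\gamma\ne1$. Then
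$$R(c)=\frac c\gamma,\qquad P(c)=\frac{1+\gamma}c,\qquad f(c)=mc,\qquad m=\frac{1-\gamma}{2\gamma^2}.$$
By Lemma \ref{L5}, investors with different $\gamma$ never share a correction. By Theorem \ref{T3}, two wealth levels can share one if and only if $\gamma<1$ and $d<n$.

\begin{theorem}\label{T4}
Let $\gamma<1$, $d<n$ and $x_1<x_2$. Put $\ell=\sqrt{2m/(1+\gamma)}$ and $B=\int e^\top dW$. The shared correction \eqref{sys} is
\begin{equation}\label{crra}
dV=m(C_1+C_2)|\theta|^2\,dt+\ell\sqrt{C_1C_2}\,|\theta|\,dB.
\end{equation}
Here $C_1=D\sinh^2(\varrho/2)$ and $C_2=D\cosh^2(\varrho/2)$, where $\varrho>0$ and
$$D=(x_2-x_1)\,\mathcal E\Big(\frac1\gamma\int\theta^\top d\tilde W\Big),\qquad d\varrho=\ell|\theta|\,dB+\big(\gamma+\tfrac12\big)\ell^2|\theta|^2\coth\varrho\,dt.$$
The process $V$ also serves both investors under the definition of \cite{PH} recalled in Remark \ref{class}.
\end{theorem}

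\pf We have $k=\ell^2c_1c_2$, which gives \eqref{crra}. The formula for $D$ is \eqref{D}. Since $\langle V,D\rangle=0$, the ratio $z=C_1/D$ satisfies
$$dz=\frac{dV}D=m(1+2z)|\theta|^2\,dt+\ell\sqrt{z(1+z)}\,|\theta|\,dB.$$
It\^o's formula with $\cosh\varrho=1+2z$ gives the equation for $\varrho$.

The coefficients of the system have linear growth, so $\sup C_2$ and $\sup|V|$ have all moments. Hence $C_i-V$ is a martingale under every local martingale measure with square integrable density, and $\hat\pi_i$ is admissible in the sense of \cite{PH}. Let $\pi$ be any portfolio that is admissible in that sense for investor $i$ and horizon $\tau$, and let $G=X^{x_i,\pi}+V-C_i$. It suffices to show that $G\ge-C_i$ on $[0,\tau]$, because the proof of Lemma \ref{L1}(ii) then applies.

For $M>0$ let $\Q^M$ be the martingale measure with density $\mathcal E\big(-\int(\theta+M|\theta|e)^\top dW\big)$. Under $\Q^M$ the process $G$ is a supermartingale on $[0,\tau]$, so
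\begin{equation}\label{Gb}
G(t\wedge\tau)\ge-\E^{\Q^M}[C_i(\tau)\mid\mathcal F_{t\wedge\tau}].
\end{equation}
Fix $\epsilon>0$ and let $\psi(z)=\sqrt{z^2+\epsilon^2}$. Since $\psi''\le1/\psi$ and $\ell^2/2\le m$, the drift of $\psi(z)$ under $\Q^M$ is at most
$$|\theta|^2\,\frac z{\psi(z)}\Big[3m(1+z)-M\ell\sqrt{z(1+z)}\Big].$$
This is positive only if $z/(1+z)<(3m/M\ell)^2$. So for large $M$ it is bounded above by a constant $\delta_M\ge0$, with $\delta_M\to0$ as $M\to\infty$.

The process $D$ is a $\Q^M$-martingale orthogonal to $z$. Hence $D(t)\big(\psi(z(t))+\delta_M(T-t)\big)$ is a positive $\Q^M$-supermartingale, and it dominates $C_1$. Insert this in \eqref{Gb}, using $C_2=C_1+D$ if $i=2$. Letting $M\to\infty$ and then $\epsilon\to0$ gives $G(t\wedge\tau)\ge-C_i(t\wedge\tau)$.\eop

\begin{remark}\rm
The drift in \eqref{crra} is the sum of the two premium rates $f(C_i)|\theta|^2$. On the clock $\ell^2\int|\theta|^2dt$, the process $\varrho$ is a hyperbolic Bessel process of dimension $2+2\gamma$. For $\gamma=\frac12$ it is the radial part of Brownian motion in three-dimensional hyperbolic space.
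\end{remark}

\section{The real line solution}

Step 2 in the proof of Theorem \ref{T2} used the boundary at zero wealth. Without that boundary the conclusion changes. In this section $\D=\R$. Exponential utility is excluded by $R'>0$; for it, initial wealth is irrelevant.

\begin{theorem}\label{T5}
For a utility $U$ on $\R$ and a cash flow $V$, the following are equivalent.
\begin{enumerate}
\item[(i)] $V$ serves $(U,x)$ for three values of $x$.
\item[(ii)] $V$ serves $(U,x)$ for every $x\in\R$.
\item[(iii)] $V$ has the form \eqref{V} with $\sigma\eta=0$, and there are constants $r>0$ and $s\ge0$ such that
\begin{equation}\label{univ}
R'=\frac{(R-r)(R+s)}{R^2+rs},\qquad b=\frac{s-r}2\,|\theta|^2,\qquad|\eta|^2=rs\,|\theta|^2.
\end{equation}
\end{enumerate}
For each $r>0$ and $s\ge0$ there is exactly one such utility, up to a translation of wealth. It is given parametrically by
\begin{equation}\label{par}
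c=\rho+r\log(\rho-r)-s\log(\rho+s),\qquad U'(c)=\frac\rho{(\rho-r)(\rho+s)},\qquad\rho>r.
\end{equation}
\end{theorem}

\pf Clearly (ii) implies (i). Assume (i). We claim that there are constants $\kappa\ge0$ and $\beta$ with
\begin{equation}\label{line}
f+\tfrac12\kappa P=\beta.
\end{equation}
If $f$ is constant, take $\kappa=0$; in this case $P$ is strictly decreasing by Lemma \ref{L0}(i). Otherwise, by Lemma \ref{L4}, $P$ is strictly decreasing, $f$ is nondecreasing, and $\Sigma_3=\Sigma\cap\{c_1<c_2<c_3\}$ is not empty. Identity \eqref{col} and Step 1 in the proof of Theorem \ref{T2} apply without change. So $\Delta P\ne0$ and $\Delta f\ne0$ on $\Sigma_3$, and by Lemma \ref{L2} both flows preserve $\Sigma_3$.

Let $w$ be the infimum of $c_3-c_1$ over $\Sigma_3$, and let $g(c)=I(2U'(c))$. Translate a point of $\Sigma_3$ so that $c_1=0$, and then apply $\phi_{-\log2}$. This shows that $w\le g(w)-g(0)$. Since $g'(c)=R(g(c))/R(c)<1$, we get $w=0$. Hence every diagonal point $(c,c,c)$ is a limit of points of $\Sigma_3$.

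Consider the $C^2$ plane curve $\Gamma=(P,f)$. By \eqref{col}, for each $p\in\Sigma_3$ there is a unit vector $v$ such that $v\cdot\Gamma$ takes the same value at $p_1$, $p_2$ and $p_3$. By Rolle's theorem, $v\cdot\Gamma'$ and $v\cdot\Gamma''$ each have a zero in $[p_1,p_3]$. Letting $p\to(c,c,c)$ shows that $\Gamma'(c)$ and $\Gamma''(c)$ are linearly dependent for every $c$. Differentiating \eqref{Pf} gives
$$f'-\tfrac12R^2P'=(R')^2>0,$$
so $\Gamma'$ never vanishes. Thus $\Gamma'/|\Gamma'|$ is constant, and $\Gamma$ lies on a line. The monotonicity of $P$ and $f$ gives \eqref{line}.

Since $P(C_1)\ne P(C_2)$, \eqref{b} and \eqref{line} give $|\eta|^2=\kappa|\theta|^2$ and $b=\beta|\theta|^2$. By \eqref{Pf}, equation \eqref{line} is equivalent to
$$R'=\frac{R^2+2\beta R-\kappa}{R^2+\kappa}.$$
As $c\to-\infty$, $R$ decreases to a limit $r\ge0$, so $\liminf R'=0$. If $r=0$, the right side tends to $-1$, $1$ or $\pm\infty$, which is impossible. So $r>0$ and $r^2+2\beta r=\kappa$. With $s=\kappa/r$ we obtain \eqref{univ}.

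Assume (iii). Then \eqref{line} holds with $\kappa=rs$ and $\beta=(s-r)/2$, so \eqref{b} holds whatever the value of $C$. For each $x$, equation \eqref{C} has Lipschitz coefficients, and its solution has $\sup|C|$ in every $L^p$. Since $R>r$, the vector $\theta+\eta/R(C)$ in \eqref{Y} is bounded, so $\sup Y$ is in every $L^p$ too. The inequality $|U(c)-U(0)|\le|c|(U'(0)+U'(c))$ gives \eqref{int}, and (ii) follows.

Finally, take $\rho=R(c)$ as the variable. The equation for $R$ in \eqref{univ} becomes
$$\frac{dc}{d\rho}=1+\frac r{\rho-r}-\frac s{\rho+s},\qquad\frac{d\log U'}{d\rho}=\frac1\rho-\frac1{\rho-r}-\frac1{\rho+s}.$$
Integration gives \eqref{par}. This utility satisfies Standing Assumption \ref{A2}, with $R'\le1+s/r$.\eop

\begin{remark}\rm
Take $U$ as in \eqref{par} and $G=0$ in \eqref{V}. For any wealth process $X=x+\int h^\top d\tilde W$, the drift of $U(X+V)$ is
$$\tfrac12|\theta|^2-\frac{U'}{2R}\,|h-R\theta|^2,$$
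with $U'$ and $R$ evaluated at $X+V$. So $U(x+V(t))-\frac12\int_0^t|\theta|^2du$ is a forward performance process, and the optimal value at $\tau$ is $U(x)+\frac12\E\int_0^\tau|\theta|^2dt$. For $s=0$ we have $I(y)=1/y-r\log y+r$, and the process belongs to the time-monotone class studied in \cite{MZ}. For $s>0$ it carries unhedgeable volatility, so it needs $d<n$. Stationary equations for investment with a Brownian income were solved by Browne \cite{Br} for ruin criteria.
\end{remark}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{L0}:} (i) Omitting the arguments,
$$f_2-f_1=\tfrac12(P_2-P_1)R_2^2+(R_2-R_1)\big[\tfrac12P_1(R_1+R_2)-1\big].$$
The bracket exceeds $P_1R_1-1=R_1'>0$.

(ii) We may assume $\lambda>1$. The function $\rho(y)=R(I(y))=-yI'(y)$ decreases to a limit $r\ge0$ as $y\to\infty$, and $(y\rho)'=-2F$. For every integer $j$,
$$-2\int_{y_1}^{y_2}F(y)\,dy=-2\int_{y_1}^{y_2}F(\lambda^jy)\,dy=y_2\rho(\lambda^jy_2)-y_1\rho(\lambda^jy_1).$$
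The right side tends to $r(y_2-y_1)$ as $j\to\infty$. So $F=-r/2$.

(iii) Since $F=\frac12(y^2I')'$, we have $F_1=F_2$ exactly when $I_2-I_1=a/y+a'$. Here $a'=0$, because $I_i(\infty)=0$. Applying $-y\frac d{dy}$ gives the formula for $R_2$. A constant $F$ is zero by \eqref{zero}, and $F=0$ means $I(y)=a/y$.\eop

\noindent{\bf Proof of Lemma \ref{L1}:} (i) Let $\tau_j$ be the exit times of $C$ from compact intervals that exhaust $\D$, capped at $T$. Let $G$ be any bounded gains process and let $\tau\le\tau_j$. For small $|\epsilon|$, the process $C+\epsilon G$ comes from a portfolio in $\mathcal A_V(x,\tau)$. Differentiating at $\epsilon=0$ gives $\E[Y(\tau)G(\tau)]=0$. Since $\tau$ is arbitrary, the stopped process $(YG)^{\tau_j}$ is a martingale.

Let $\zeta$ be the first time at which $|S_1-S_1(0)|=\epsilon$, capped at $T$, and take $G=S_1^\zeta-S_1(0)$. Then $G(\zeta)(Y-Y^\zeta)^{\tau_j}$ is a martingale, and $G(\zeta)^2=\epsilon^2$ on $\{\zeta<T\}$. Multiplying by $G(\zeta)/\epsilon^2$ shows that $(Y-Y^\zeta)^{\tau_j}$ is a martingale. As $\epsilon\to0$ we have $\zeta\to0$, because $\langle S_1\rangle$ is strictly increasing. By bounded convergence, $Y^{\tau_j}$ is a martingale.

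Thus $Y$ and all the products $YS_i$ are local martingales. Martingale representation gives $dY=-Y(\theta+\nu)^\top dW$ with $\sigma\nu=0$. It\^o's formula for $C=I(Y)$ gives
$$dC=R(C)(\theta+\nu)^\top dW+\tfrac12P(C)R(C)^2\big(|\theta|^2+|\nu|^2\big)dt.$$
With $\eta=R(C)\nu$, this is \eqref{C}--\eqref{b}. Since $V=C-X^{x,\hat\pi}$, \eqref{V} follows.

(ii) It\^o's formula gives \eqref{Y}. The process $C-V-x$ is a gains process, which defines $\hat\pi$, and $\hat\pi$ is admissible by \eqref{int}. For $\pi\in\mathcal A_V(x,\tau)$, let $G$ now denote the gains process $X^{x,\pi}+V-C$. Then $YG$ is a local martingale, and by concavity
$$U(C+G)-U(C)\le YG.$$
The process $(YG)^-$ is of class (D) on $[0,\tau]$. On the half line this follows from $YG\ge-YC$ and \eqref{int}. On the real line it follows from the last display, admissibility and \eqref{int}. Fatou's lemma gives $\E[Y(\tau)G(\tau)]\le0$, and the last display at time $\tau$ gives optimality.\eop

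\noindent{\bf Proof of Lemma \ref{L2}:} The set $\Sigma$ is the closure of a union of paths that start at $C(0)$, so it is connected. The open set $\{\Delta f\,\Delta P>0\}$ does not meet $\Sigma$, by \eqref{share}. This proves (i).

Call $v\ne0$ an \emph{exterior normal} at $p\in\Sigma$ if the open ball with centre $p+v$ and radius $|v|$ does not meet $\Sigma$. We show that an exterior normal satisfies none of the following:
\begin{enumerate}
\item[(a)] $v\cdot A(p)\ne0$ and $v\cdot\one\ne0$;
\item[(b)] $v\cdot A(p)\ne0$ and $\Delta P(p)\ne0$;
\item[(c)] $v\cdot\one\ne0$ and $\Delta f(p)\ne0$.
\end{enumerate}
Suppose that one of them holds. Let $\varphi(c)=v\cdot(c-p)-|c-p|^2$. Then $\varphi(c)\le-\frac12|c-p|^2$ on $\Sigma$. By \eqref{C}, $d\varphi(C)=\mu\,dt+w^\top dW$, where
$$|w|^2=(\nabla\varphi\cdot A)^2(C)\,|\theta|^2+(\nabla\varphi\cdot\one)^2(C)\,|\eta|^2.$$
By \eqref{share}, when $C$ is near $p$ the ratio $|\eta|/|\theta|$ is bounded in case (b), and $|\theta|/|\eta|$ is bounded in case (c). Put $g=|\theta|^2+|\eta|^2\ge\theta_0^2$. In all three cases there are constants $\epsilon,L,\rho>0$ such that the closed ball of radius $\rho$ around $p$ lies in $\D^N$ and
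$$|w|^2\ge\epsilon g,\qquad|\mu|\le Lg\qquad\mbox{a.e.\ on }\{|C-p|\le\rho\}.$$
The bound on $\mu$ uses \eqref{b}.

Since $p\in\Sigma$, there is a time $t_0<T$ at which the event $\{|C(t_0)-p|<\rho,\ \varphi(C(t_0))>-\rho^2/4\}$ has positive probability. Work on this event, and let $\tau$ be the first time after $t_0$ at which $|C-p|=\rho$, capped at $T$. For $\lambda\ge4L/\epsilon$,
$$\lambda\mu+\tfrac12\lambda^2|w|^2\ge\tfrac14\epsilon\theta_0^2\lambda^2\qquad\mbox{on }[t_0,\tau].$$
So $\exp\big(\lambda\varphi(C(t))-\frac14\epsilon\theta_0^2\lambda^2(t-t_0)\big)$ is a bounded submartingale on $[t_0,\tau]$. At time $\tau$, either $\varphi(C)\le-\rho^2/2$, or $\tau=T$ and $\varphi(C)\le0$. Therefore
$$e^{-\lambda\rho^2/4}\le e^{-\lambda\rho^2/2}+e^{-\epsilon\theta_0^2\lambda^2(T-t_0)/4},$$
which is false for large $\lambda$.

Part (ii) follows from the exclusion of (a), with $v=\pm(1,0,\dots,0)$.

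For (iii) and (iv) we use Bony's theorem \cite[Th\'eor\`eme 2.1]{Bony}, which states the following. Let $\mathcal U\subset\R^N$ be open, let $\Sigma'$ be closed in $\mathcal U$, and let $\xi$ be a locally Lipschitz vector field on $\mathcal U$. Suppose that $v\cdot\xi(p)=0$ whenever $p\in\Sigma'$ and the open ball with centre $p+v$ and radius $|v|$ lies in $\mathcal U\setminus\Sigma'$. Then every integral curve of $\xi$ in $\mathcal U$ that meets $\Sigma'$ is contained in $\Sigma'$.

Apply this with $\Sigma'=\Sigma\cap\mathcal U$. The choice $\mathcal U=\{\Delta P\ne0\}$ and $\xi=A$ gives (iii), by the exclusion of (b). The choice $\mathcal U=\{\Delta f\ne0\}$ and $\xi=\one$ gives (iv), by the exclusion of (c).\eop

\begin{thebibliography}{99}

\bibitem{Bony} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, \emph{Ann. Inst. Fourier} 19 (1969), 277--304.

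\bibitem{Br} S. Browne, Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, \emph{Math. Oper. Res.} 20 (1995), 937--958.

\bibitem{CM} T. Choulli and J. Ma, Explicit description of HARA forward utilities and their optimal portfolios, arXiv:1307.0785.

\bibitem{CMM} T. Choulli, J. Ma and M.-A. Morlais, Three essays on exponential hedging with variable exit times, in \emph{Inspired by Finance}, Springer, 2014.

\bibitem{CSL} T. Choulli, C. Stricker and J. Li, Minimal Hellinger martingale measures of order $q$, \emph{Finance Stoch.} 11 (2007), 399--427.

\bibitem{HH} V. Henderson and D. Hobson, Horizon-unbiased utility functions, \emph{Stochastic Process. Appl.} 117 (2007), 1621--1641.

\bibitem{HHIRZ} U. Horst, Y. Hu, P. Imkeller, A. R\'eveillac and J. Zhang, Forward-backward systems for expected utility maximization, \emph{Stochastic Process. Appl.} 124 (2014), 1813--1848. Equation numbers refer to arXiv:1110.2713.

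\bibitem{Kim} M. S. Kimball, Precautionary saving in the small and in the large, \emph{Econometrica} 58 (1990), 53--73.

\bibitem{LSZ} G. Liang, Y. Sun and T. Zariphopoulou, Representation of forward performance criteria with random endowment via FBSDE and its application to forward optimized certainty equivalent, arXiv:2401.00103.

\bibitem{Mos} J. Mossin, Optimal multiperiod portfolio policies, \emph{J. Business} 41 (1968), 215--229.

\bibitem{MZ} M. Musiela and T. Zariphopoulou, Portfolio choice under space-time monotone performance criteria, \emph{SIAM J. Financial Math.} 1 (2010), 326--365.

\bibitem{PH} T. A. Pirvu and U. G. Haussmann, On robust utility maximization, arXiv:math/0702727.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\end{thebibliography}

\end{document}
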